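\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\usepackage{enumitem}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FKL}{\mathcal F_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universality of the EM algorithm for unconstrained Gaussian mixtures from multiscale random starts}
\author{Claude}
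\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the densities that finite Gaussian mixture models (GMMs) approximate in Kullback--Leibler (KL) divergence can also be reached by the algorithm that is used to fit them. We show that they can. Consider the ordinary population EM algorithm with free weights, means and covariance matrices. Draw its $N$ initial components independently from a fixed law that does not depend on the target and whose logarithmic scale is heavy-tailed. Then, almost surely, the divergence tends to zero as $N$ and the number $T$ of iterations tend to infinity, for every KL-approximable target, that is, for every density $f$ with finite second moment and finite $\int f\log_+f$. The conclusion holds uniformly over all initialisations that assign a fixed positive share of the weight to these random components. For a polynomially decaying law of the logarithmic scale and a target with finite Fisher information, the error is $O(T^{-1}\log T)$ in the limit $N\to\infty$. For each fixed $T$, the same limiting bounds hold for EM from the random start on $n$ observations, provided that $N\to\infty$ and $N\log n=o(n)$. We give no rate in $N$. A counterexample in the plane shows that, without the random components, arbitrarily fine initialisations admit no uniform bound on the number of iterations.
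\end{abstract}

\medskip
\noindent\textbf{Keywords.} Gaussian mixture models; EM algorithm; Kullback--Leibler divergence; global convergence; over-parameterisation

\section{Introduction}\label{sec:intro}

A Gaussian mixture model (GMM) on $\R^d$ is a density
\[
g(x)=\sum_{j=1}^m\pi_j\,\varphi(x;\mu_j,\Sigma_j),
\qquad \pi_j>0,\quad \sum_{j=1}^m\pi_j=1,
\]
where $\varphi(\cdot;\mu,\Sigma)$ is the normal density with mean $\mu$ and covariance matrix $\Sigma\succ0$. The usual justification for treating these models as general-purpose density estimators is that, with enough components, they come close to any density; see \citet{McLachlanPeel2000} and \citet{NguyenMcLachlan2019}. For likelihood methods the relevant notion of closeness is the Kullback--Leibler (KL) divergence $\KL(f\|g)=\int f\log(f/g)\dd x$. \citet{NoretsPelenis2012} gave sufficient conditions for KL approximability. \citet{Nguyen2026} proved that a finite second moment is necessary, showed that it is sufficient on two large classes of targets, and exhibited an approximable density on a fat Cantor set that lies in neither class.

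Such theorems assert that a good mixture exists. In applications, the mixture is whatever the EM algorithm of \citet{DLR1977} returns, and EM is a local method for a non-convex problem. The approximation theory therefore leaves open whether a flexible model yields an accurate fit. The greedy procedure of \citet{LiBarron2000} does not settle the matter, since each of its steps is itself a global optimisation.

The general theory of EM concerns convergence to stationary points \citep{Wu1983,Kunstner2021}. Stronger conclusions are available near the optimum \citep{BWY2017}, under a global functional inequality \citep{CaprioJohansen2024}, or for two components with known covariance \citep{XuHsuMaleki2016,DTZ2017}. With three or more components there are bad local optima, and random starts can be attracted to them \citep{Jin2016}. It has been suggested that surplus components remove this difficulty \citep{Chen2024}. \citet{Zhou2025} proved this for a gradient variant of EM, when the target is a well-separated mixture and all covariances are the identity. A recent preprint \citep{Univariate2026} proves global convergence of population EM for univariate mixtures with fitted weights and means. In these global results for GMMs, the target is itself a finite mixture and the covariances are not learned.

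Two further lines of work allow general targets. If only the weights are updated, the problem is convex and EM converges to the optimum \citep{CsiszarTusnady1984,AKL2022}. If the components also move, the many-particle theories of \citet{ChizatBach2018} and \citet{YanWangRigollet2024} show that certain gradient flows are globally optimal \emph{provided that they converge}. \citet{Chizat2022} dispenses with this proviso by making the step size for the positions small relative to that for the weights, and then comparing with mirror descent. That comparison is the idea closest to ours. However, EM has no step size to adjust, and free covariances destroy the uniform smoothness on which the comparison relies.

This manuscript makes four contributions. The first is a global convergence theorem for the unmodified EM iteration with unrestricted covariances. Draw $N$ components independently from a \emph{multiscale law} (Definition~\ref{def:law}), for example
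\begin{equation}\label{eq:example}
\mu\sim \mathrm N(0,I_d),\qquad \Sigma=4^{-K}I_d,\qquad
\mathbb P(K=k)=\frac1{(k+1)(k+2)}\quad(k\ge0),
\end{equation}
with $\mu$ and $K$ independent. Give them equal weights with a fixed total $\alpha\in(0,1]$, and distribute the remaining weight over any finite set of components whatsoever. Theorem~\ref{thm:population} shows that, almost surely, the population EM iterates $g_T$ satisfy $\KL(f\|g_T)\to0$ as $N,T\to\infty$, for every KL-approximable density $f$ and uniformly over the remaining components. For the law \eqref{eq:example} and a target with finite Fisher information,
\[
\limsup_{N\to\infty}\KL(f\|g_T)=O\!\left(\frac{\log T}{T}\right).
\]
Thus EM loses none of the approximation power of the model: the densities it reaches are exactly those with finite second moment and finite $\int f\log_+f\dd x$ (Corollary~\ref{cor:iff}).

The second contribution is the mechanism behind this theorem. EM multiplies the weight of a component by a local average of $f/g_t$. If narrow components stayed where they started, then a persistent KL error would make their weights grow exponentially, which is impossible. But they need not stay, because $f/g_t$ may oscillate at any scale, and the fit itself creates such oscillations. We show that oscillation strong enough to move the components at one scale increases the weights of components at coarser scales, through the gap in Jensen's inequality. Since the total weight is one, only polynomially many scales in $T$ can be disturbed, on average, before an undisturbed scale is met. This gives a meta theorem (Theorem~\ref{thm:meta}) for components driven by arbitrary nonnegative functions.

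The third contribution concerns data. If the number of components is $o(n/\log n)$, then unpenalised EM on $n$ observations satisfies the same limiting bound for the average divergence of its first $T$ iterates, and for the last iterate when $\alpha=1$ (Theorem~\ref{thm:sample}). Here $T$ is fixed while $N,n\to\infty$.

The fourth is a counterexample. For the uniform density on a square, there are initialisations with arbitrarily small components that converge weakly to the target, and from which the divergence stays above an absolute constant for arbitrarily many iterations.

Our results are qualitative in the number of components. We do not claim that EM with a fixed number of components finds a global optimum, and the proof uses components that are far narrower than those used in practice.

Section~\ref{sec:notation} defines the algorithm and the initialisations. Section~\ref{sec:meta} proves the meta theorem, and Section~\ref{sec:EM} applies it to population and sample EM. Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:conclusion} lists open problems. Standard tools are stated in Appendix~\ref{app:aux}.

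\section{Notation and technical preliminaries}\label{sec:notation}

Densities are taken with respect to Lebesgue measure on $\R^d$, and $F$ is the probability measure with density $f$. We write $\log_+u=\max\{\log u,0\}$, use $\norm{\cdot}$ for the Euclidean and operator norms, and put $B_R=\{x:\norm x\le R\}$. Let
\[
\Theta=\{(\mu,\Sigma):\mu\in\R^d,\ \Sigma\succ0\},
\qquad \varphi_\theta=\varphi(\cdot;\mu,\Sigma)\quad\text{for }\theta=(\mu,\Sigma).
\]
The GMMs with at most $m$ components form the class $\mathcal M_m$, and $\mathcal M=\bigcup_m\mathcal M_m$.

\begin{definition}[Target class and entropy modulus]
Let $\FKL$ be the class of densities $q$ with
\[
\int\norm x^2q(x)\dd x<\infty
\qquad\text{and}\qquad
\int q(x)\log_+q(x)\dd x<\infty.
\]
For $q\in\FKL$, put $h(q)=-\int q\log q\dd x$ and
\[
\omega_q(s)=h\bigl(q*\varphi(\cdot;0,sI_d)\bigr)-h(q),\qquad s>0.
\]
\end{definition}

By Lemma~\ref{lem:modulus}, $\omega_q$ is finite and nondecreasing, and $\omega_q(s)\to0$ as $s\to0$.

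For a measure $\nu$ on $\R^d$ and $\theta\in\Theta$, let
\[
Z_\nu(\theta)=\int\varphi_\theta\dd\nu,
\]
and let $U_\nu(\theta)$ consist of the mean and covariance matrix of the probability measure $\varphi_\theta\dd\nu/Z_\nu(\theta)$, whenever these exist. When $\nu$ has a density $r$, we write $Z_r$ and $U_r$.

\begin{definition}[The EM algorithm]
Let $P$ be a probability measure with finite second moment that is not carried by a hyperplane. A \emph{start} is a finitely supported probability measure $G=\sum_j\pi_j\delta_{\theta_j}$ on $\Theta$. With $g=\sum_j\pi_j\varphi_{\theta_j}$ and $\mathrm d\nu=\mathrm dP/g$, one EM iteration makes the replacements
\[
\pi_j\mapsto\pi_jZ_\nu(\theta_j),\qquad \theta_j\mapsto U_\nu(\theta_j).
\]
We write $g_t^{P,G}$ for the mixture density after $t$ iterations.
\end{definition}

These are the usual updates, with responsibilities $\pi_j\varphi_{\theta_j}/g$. The responsibilities lie in $(0,1]$, so every iterate is well defined and has positive definite covariances. Population EM corresponds to $P=F$, and sample EM to an empirical measure. For $f\in\FKL$, the divergence $\KL(f\|g_t^{F,G})$ is finite and nonincreasing in $t$ \citep{DLR1977}.

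\begin{definition}[Multiscale law]\label{def:law}
A probability measure $\Lambda$ on $\Theta$ is a \emph{multiscale law} if it is the law of $(\mu,4^{-K}I_d)$, where $\mu\in\R^d$ and $K\in\{0,1,\dots\}$ are independent and:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\mu$ has a density $\rho$ with $\rho(x)\ge e^{-a(1+\norm x^2)}$ for some $a>0$ and all $x$;
\item $p_k=\mathbb P(K=k)\ge e^{-\psi(k)}$ for all $k\ge0$, where $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, and $\psi(s)=O(s^\gamma)$ as $s\to\infty$ for some $\gamma<1/2$.
\end{enumerate}
\end{definition}

The law \eqref{eq:example} qualifies with $\psi(s)=2\log(s+2)$. One may also take $p_k\propto e^{-k^\gamma}$ with $0<\gamma<1/2$. For the rest of the manuscript we fix $\Lambda$, $a$ and $\psi$, together with a sequence $\vartheta_1,\vartheta_2,\ldots$ in $\Theta$ such that
\begin{equation}\label{eq:weak}
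\Lambda_N=\frac1N\sum_{j=1}^N\delta_{\vartheta_j}\longrightarrow\Lambda\qquad\text{weakly}.
\end{equation}
Independent draws from $\Lambda$ satisfy \eqref{eq:weak} almost surely. We use no other property of the sequence, so a single null set serves for all targets.

\begin{definition}[Seeded starts]
For $\alpha\in(0,1]$ and $N\ge1$, let $\mathcal S(\alpha,N)$ be the set of starts $G$ with $G\ge\alpha\Lambda_N$. Let $\mathcal S_m(\alpha,N)$ consist of those with at most $m$ atoms.
\end{definition}

Our bounds are expressed through
\begin{equation}\label{eq:eps}
\varepsilon_T(q,C)=\omega_q\bigl(2\cdot4^{-T^2}\bigr)+\frac{C+\psi\bigl(CT^2\log^2(eT)\bigr)}{T},
\qquad T\ge1.
\end{equation}
Since $\gamma<1/2$, we have $\varepsilon_T(q,C)\to0$ as $T\to\infty$ for every $q\in\FKL$ and $C>0$.

\section{Driven components and a meta theorem}\label{sec:meta}

The components in EM interact only through the common measure $\nu$. In this section we disregard how that measure is produced. Let $r_0,r_1,\ldots$ be nonnegative measurable functions on $\R^d$. The \emph{trajectory} of $\theta\in\Theta$ driven by them is
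\begin{equation}\label{eq:traj}
\theta_0=\theta,\quad M_0=1,\qquad
\theta_{t+1}=U_{r_t}(\theta_t),\quad M_{t+1}=M_tZ_{r_t}(\theta_t).
\end{equation}
It is \emph{defined up to time $T$} if $0<\int(1+\norm x^2)\varphi_{\theta_t}r_t\dd x<\infty$ for every $t<T$. The number $M_t=M_t(\theta)$ is the factor by which the weight of the component has been multiplied.

\subsection{Components do not move at quiet scales}

Put $v_k=2\cdot4^{-k}$, so that $v_{k+1}<4^{-k}<v_k$. For $r\ge0$, define
\[
S_kr(y)=\int\varphi(x;y,v_kI_d)\,r(x)\dd x\in[0,\infty].
\]
When $0<S_kr(y)<\infty$, the semigroup property shows that
\[
\kappa_k^r(y,z)=\varphi\bigl(z;y,(v_k-v_{k+1})I_d\bigr)\,\frac{S_{k+1}r(z)}{S_kr(y)}
\]
is a probability density in $z$. A superscript $1$ refers to the constant function $r=1$. We measure the oscillation of $r$ at location $y$ and scale $k$ by
\[
\eta_k^r(y)=\int\bigl|\kappa_k^r(y,z)-\kappa_k^1(y,z)\bigr|\dd z,
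\]
with $\eta_k^r(y)=\infty$ if $S_kr(y)\in\{0,\infty\}$.

\begin{lemma}[Weight gain at a quiet scale]\label{lem:quiet}
There is a constant $C_0=C_0(d)\ge1$ with the following property. Suppose that
\begin{equation}\label{eq:quiet}
\sum_{u<t}\eta_k^{r_u}(y)\le\frac1{4C_0},
\end{equation}
and that the trajectory of $(y,4^{-k}I_d)$ is defined up to time $t+1$. Then, for every $z\in\R^d$,
\[
\log M_{t+1}(y,4^{-k}I_d)\ge\sum_{u<t}\log S_kr_u(y)+\log S_{k+1}r_t(z)-C_0\bigl(1+4^k\norm{z-y}^2\bigr).
\]
\end{lemma}

\begin{proof}
After the change of variables $x\mapsto2^k(x-y)$, we may assume that $y=0$ and $k=0$. Then $v_0=2$ and $v_1=1/2$. Let
\[
\mathcal N=\{(\mu,\Sigma):\norm\mu+\norm{\Sigma-I_d}\le1/4\},
\qquad
R_\theta(z)=\frac{\varphi(z;\mu,\Sigma-\frac12I_d)}{\varphi(z;0,\frac32I_d)}.
\]
On $\mathcal N$ we have $\frac14I_d\preceq\Sigma-\frac12I_d\preceq\frac34I_d$. Hence $R_\theta(z)$ and its first two derivatives in $\mu$ are bounded uniformly over $\theta\in\mathcal N$ and $z\in\R^d$.

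Let $0<S_0r(0)<\infty$. The semigroup property gives $Z_r(\theta)=\int\varphi(z;\mu,\Sigma-\frac12I_d)S_1r(z)\dd z$, and therefore
\[
\frac{Z_r(\theta)}{S_0r(0)}-1=\int R_\theta(z)\bigl\{\kappa_0^r(0,z)-\kappa_0^1(0,z)\bigr\}\dd z.
\]
On $\mathcal N$, the left side and its first two derivatives in $\mu$ are thus bounded by a dimensional constant times $\eta_0^r(0)$. Differentiating $Z_r(\theta)=\int\varphi_\theta r\dd x$ shows that $U_r(\theta)=(\mu^+,\Sigma^+)$ is given by
\[
\mu^+=\mu+\Sigma\,\nabla_\mu\log Z_r(\theta),
\qquad
\Sigma^+=\Sigma+\Sigma\,\{\nabla_\mu^2\log Z_r(\theta)\}\,\Sigma.
\]
Consequently there is $C_1=C_1(d)\ge1$ such that, if $\theta\in\mathcal N$ and $\eta_0^r(0)\le1/C_1$, then
\begin{equation}\label{eq:step}
\norm{\mu^+-\mu}+\norm{\Sigma^+-\Sigma}+\left|\log\frac{Z_r(\theta)}{S_0r(0)}\right|\le C_1\eta_0^r(0).
\end{equation}
Take $C_0\ge C_1$. By \eqref{eq:quiet}, \eqref{eq:step} and induction, $\theta_0,\dots,\theta_t\in\mathcal N$ and
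\[
\log M_t\ge\sum_{u<t}\log S_0r_u(0)-\tfrac14.
\]

No bound on the oscillation of $r_t$ is assumed, so we treat the last step separately. For $\theta\in\mathcal N$ and all $x,z$,
\[
\tfrac12(x-\mu)^\top\Sigma^{-1}(x-\mu)\le\tfrac23\norm{x-\mu}^2\le\norm{x-z}^2+2\norm{z-\mu}^2.
\]
Hence $\varphi_\theta(x)\ge e^{-C_2(1+\norm z^2)}\varphi(x;z,\frac12I_d)$ for some $C_2=C_2(d)$. Integration against $r_t$ gives
\[
\log Z_{r_t}(\theta_t)\ge\log S_1r_t(z)-C_2(1+\norm z^2).
\]
The lemma follows with $C_0=\max\{C_1,C_2+1/4\}$.
\end{proof}

\subsection{An entropy budget for oscillation}

Fix $q\in\FKL$. Let $X$ have density $q$, let $W$ be an independent standard Brownian motion in $\R^d$, and put
\[
Y_k=X+W(v_k),\qquad \mathcal G_k=\sigma(Y_0,\dots,Y_k).
\]
Thus $X$ is observed with increasing precision, and $Y_k$ has density $S_kq$. This is the stochastic localisation process of \citet{Eldan2013}, in the form described by \citet{ElAlaouiMontanari2022}. The use of entropy increments to find scales at which a measure is nearly uniform is familiar in fractal geometry; see, for example, \citet{Hochman2014}.

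For $r\ge0$ with $\int q|\log r|\dd x<\infty$, define
\[
D_k^r=\log\frac{S_kr(Y_k)}{S_kq(Y_k)}+\E\!\left[\log\frac{q(X)}{r(X)}\,\middle|\,\mathcal G_k\right].
\]
Almost surely, $D_k^r$ is finite exactly when $S_kr(Y_k)$ is. On that event, let
\[
\Delta_k^r=\KL\bigl(\kappa_k^q(Y_k,\cdot)\,\|\,\kappa_k^r(Y_k,\cdot)\bigr).
\]

\begin{lemma}[Entropy budget]\label{lem:budget}
For every such $r$, the following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $D_k^r\ge0$, $\E D_k^1=\omega_q(v_k)$, and
\begin{equation}\label{eq:gap}
\log S_kr(Y_k)=\E[\log r(X)\mid\mathcal G_k]+D_k^r-D_k^1.
\end{equation}
\item Let $\sigma\le\tau$ be stopping times with $\sigma<\infty$ and $\E D_\sigma^r<\infty$. Then almost surely $D_k^r<\infty$ for all $k\ge\sigma$, and
\[
\E\sum_{\sigma\le k<\tau}\Delta_k^r+\E\bigl[D_\tau^r\mathbf 1_{\{\tau<\infty\}}\bigr]\le\E D_\sigma^r.
\]
\item On $\{D_k^r<\infty\}$, one has $\eta_k^r(Y_k)^2\le4(\Delta_k^r+\Delta_k^1)$.
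\item $\E[4^k\norm{Y_{k+1}-Y_k}^2\mid\mathcal G_k]\le6D_k^1+3d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mathcal G_k$, the pair $(Y_{k+1},X)$ has density
\[
(z,x)\mapsto\varphi\bigl(z;Y_k,(v_k-v_{k+1})I_d\bigr)\,\varphi(x;z,v_{k+1}I_d)\,\frac{q(x)}{S_kq(Y_k)}.
\]
If $S_kr(Y_k)<\infty$, replacing $q$ by $r$ gives another probability density, and $D_k^r$ is the KL divergence of the first from the second. Hence $D_k^r\ge0$. The other two assertions in (i) follow directly from the definition.

The $z$-marginals of these two densities are $\kappa_k^q(Y_k,\cdot)$ and $\kappa_k^r(Y_k,\cdot)$. The divergence between their conditional densities given $z=Y_{k+1}$ is $D_{k+1}^r$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
D_k^r=\Delta_k^r+\E[D_{k+1}^r\mid\mathcal G_k]\qquad\text{on }\{D_k^r<\infty\}.
\end{equation}
Thus $D_{\sigma+j}^r+\sum_{\sigma\le k<\sigma+j}\Delta_k^r$, $j\ge0$, is a nonnegative martingale. Optional stopping and Fatou's lemma prove (ii).

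For (iii), compare both $\kappa_k^r$ and $\kappa_k^1$ with $\kappa_k^q$. Pinsker's inequality yields $\eta_k^r(Y_k)\le(2\Delta_k^r)^{1/2}+(2\Delta_k^1)^{1/2}$.

Finally, under $\kappa_k^1(y,\cdot)$ the vector $2^k(z-y)$ has law $\mathrm N(0,\frac32I_d)$, so $\exp(4^k\norm{z-y}^2/6)$ has mean $2^{d/2}$. By Lemma~\ref{lem:KLfacts}(b), the conditional expectation in (iv) is at most $6\Delta_k^1+3d\log2$. Since $\Delta_k^1\le D_k^1$ by \eqref{eq:chain}, this proves (iv).
\end{proof}

The variable $D_k^r$ has two roles. By \eqref{eq:gap}, it adds to the logarithmic weight gain at scale $k$. By (ii) and (iii), together with $D_k^1$ it bounds the total squared oscillation at all finer scales. The proof of the meta theorem uses each role to control the other.

\subsection{The meta theorem}

\begin{theorem}[Meta theorem]\label{thm:meta}
Let $q\in\FKL$, $\alpha\in(0,1]$ and $\beta\ge0$. There is a constant $C$, depending only on $d,a,\psi,q,\alpha$ and $\beta$, with the following property. Let $T\ge1$, and let $r_0,\dots,r_{T-1}$ be nonnegative measurable functions such that:
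\begin{enumerate}[label=\textnormal{(\alph*)}]
\item the trajectory \eqref{eq:traj} is defined up to time $T$ for $\Lambda$-almost every $\theta$, and $\alpha\int M_t\dd\Lambda\le1$ for $1\le t\le T$;
\item $\int q|\log r_t|\dd x<\infty$ and $\int q\log r_t\dd x\ge-\beta$ for $0\le t<T$.
\end{enumerate}
Then
\[
\frac1T\sum_{t<T}\int q\log r_t\dd x\le\varepsilon_T(q,C).
\]
\end{theorem}

\begin{proof}
Write $L_u=\int q\log r_u\dd x$, $k_0=T^2$ and $\omega=\omega_q(v_{k_0})\le\omega_q(2)$. By Lemma~\ref{lem:budget}, $\E D_\tau^1\le\omega$ for every finite stopping time $\tau\ge k_0$. Call a scale $k$ \emph{$t$-quiet} if \eqref{eq:quiet} holds with $y=Y_k$. This is a $\mathcal G_k$-measurable event, and every scale is $0$-quiet.

\medskip\noindent\emph{Step 1: a quiet scale bounds the budget.}
Let $t<T$, and let $\tau\ge k_0$ be an integrable stopping time that is almost surely $t$-quiet. We claim that
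\begin{equation}\label{eq:key}
\sum_{u\le t}\bigl(L_u+\E D_{\tau+1}^{r_u}\bigr)\le\psi(\E\tau)+(t+1)\omega+b,
\end{equation}
where $b\ge0$ depends only on $d,a,q$ and $\alpha$.

Consider the nonnegative variables
\[
V_k=\frac{\alpha\,p_k\,\rho(Y_k)\,M_{t+1}(Y_k,4^{-k}I_d)}{S_kq(Y_k)}.
\]
They are almost surely well defined, because $p_k\rho>0$. Since $Y_k$ has density $S_kq$, assumption (a) gives
\[
\E V_\tau\le\sum_k\E V_k=\alpha\int M_{t+1}\dd\Lambda\le1.
\]
Hence $\E\log V_\tau\le0$. On the other hand, Lemma~\ref{lem:quiet} with $y=Y_\tau$ and $z=Y_{\tau+1}$ gives
\begin{align*}
\log V_\tau\ge{}&\log\alpha-\psi(\tau)-a(1+\norm{Y_\tau}^2)-\log S_\tau q(Y_\tau)
-C_0\bigl(1+4^\tau\norm{Y_{\tau+1}-Y_\tau}^2\bigr)\\
&+\sum_{u<t}\log S_\tau r_u(Y_\tau)+\log S_{\tau+1}r_t(Y_{\tau+1}).
\end{align*}
The terms on the first line are integrable, and they satisfy
\begin{align*}
\E\psi(\tau)&\le\psi(\E\tau),
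&\E\norm{Y_\tau}^2&\le2\E\norm X^2+2d\sum_{k\ge0}v_k,\\
\E\log S_\tau q(Y_\tau)&=-h(q)-\E D_\tau^1\le-h(q),
&\E\bigl[4^\tau\norm{Y_{\tau+1}-Y_\tau}^2\bigr]&\le6\omega_q(2)+3d.
\end{align*}
By \eqref{eq:gap} and optional stopping for the closed martingales $\E[\log r_u(X)\mid\mathcal G_k]$, the second line has a well-defined expectation in $(-\infty,\infty]$. This expectation is at least
\[
\sum_{u\le t}L_u+\sum_{u<t}\E D_\tau^{r_u}+\E D_{\tau+1}^{r_t}-(t+1)\omega.
\]
As $\E\log V_\tau\le0$, all the expectations in this display are finite. Lemma~\ref{lem:budget}(ii) now gives $\E D_{\tau+1}^{r_u}\le\E D_\tau^{r_u}$ for $u<t$, and \eqref{eq:key} follows.

\medskip\noindent\emph{Step 2: the budget bounds the wait for a quiet scale.}
Put $\tau_0=k_0$. For $t<T-1$, let $\tau_{t+1}$ be the first $(t+1)$-quiet scale after $\tau_t$, with $\tau_{t+1}=\infty$ if there is none. Write
\[
\widehat D_{u,k}=D_k^{r_u}+D_k^1,\qquad \widehat\Delta_{u,k}=\Delta_k^{r_u}+\Delta_k^1.
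\]
Suppose inductively that $\E\tau_t<\infty$, and define
\[
A_t=\sum_{u\le t}\E\widehat D_{u,\tau_t+1},
\qquad
\Phi_t=\sum_{u\le t}(t+1-u)\,\E\widehat D_{u,\tau_t+1}.
\]
By \eqref{eq:key} and assumption (b),
\begin{equation}\label{eq:At}
A_t\le\psi(\E\tau_t)+b+T(2\omega+\beta).
\end{equation}
In particular, $\Phi_t<\infty$, and almost surely $\widehat D_{u,k}<\infty$ for all $u\le t$ and $k>\tau_t$.

Let $\ell=\log(eT)$, so that $\sum_{i=1}^T1/i\le\ell$. If $\tau_t<k<\tau_{t+1}$, then $k$ is not $(t+1)$-quiet. The Cauchy--Schwarz inequality and Lemma~\ref{lem:budget}(iii) give
\[
\frac1{16C_0^2}<\Bigl(\sum_{u\le t}\eta_k^{r_u}(Y_k)\Bigr)^2
\le4\ell\sum_{u\le t}(t+1-u)\,\widehat\Delta_{u,k}.
\]
Sum over these $k$, and apply Lemma~\ref{lem:budget}(ii) between $\tau_t+1$ and $\tau_{t+1}+1$. This shows first that $\E\tau_{t+1}<\infty$, which continues the induction, and then that
\[
\frac{\E(\tau_{t+1}-\tau_t-1)}{64C_0^2\ell}+\sum_{u\le t}(t+1-u)\,\E\widehat D_{u,\tau_{t+1}+1}\le\Phi_t.
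\]
The sum on the left equals $\Phi_{t+1}-A_{t+1}$. We have $\Phi_0=A_0$ and $\Phi_{T-1}\ge A_{T-1}$, so summation over $t<T-1$ yields
\begin{equation}\label{eq:wait}
\E\tau_{T-1}\le k_0+T+64C_0^2\,\ell\sum_{t<T-1}A_t.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Let $s=\E\tau_{T-1}<\infty$. Definition~\ref{def:law} implies that $\psi(x)\le c\sqrt{1+x}$ for some $c$ and all $x\ge0$. By \eqref{eq:At} and \eqref{eq:wait},
\[
1+s\le C'\ell\,T\sqrt{1+s}+C'\ell\,T^2,
\]
where $C'$ depends only on the quantities listed in the theorem. Solving this quadratic inequality gives $s\le C\ell^2T^2$, and we may take $C\ge b$. Finally, apply \eqref{eq:key} with $t=T-1$ and $\tau=\tau_{T-1}$, and discard the nonnegative terms $\E D_{\tau+1}^{r_u}$. We obtain
\[
\sum_{u<T}L_u\le T\omega+C+\psi(C\ell^2T^2)=T\varepsilon_T(q,C).\qedhere
\]
\end{proof}

\section{Universality of the EM algorithm}\label{sec:EM}

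The meta theorem involves a continuum of components, whereas EM uses finitely many. We pass from one to the other by compactness, treating population and sample EM together.

\subsection{Passage to finitely many components}

\begin{definition}[Regular data sequence]\label{def:regular}
Let $f$ have finite second moment. Let $(P_n)$ be probability measures for which EM is defined, and let $(m_n)$ be positive integers. We call $(P_n,m_n)$ \emph{regular for $f$} if:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item for every continuous compactly supported $\chi:\R^d\to\R$ and every continuous $\phi:[0,\infty]\to\R$,
\[
\sup_{g\in\mathcal M_{m_n}}\left|\int\chi\,\phi(g)\dd(P_n-F)\right|\to0;
\]
\item $\lim_{R\to\infty}\limsup_{n\to\infty}\int_{B_R^c}(1+\norm x^2)\dd P_n=0$.
\end{enumerate}
\end{definition}

The constant sequence $P_n=F$ is regular for every choice of $(m_n)$.

\begin{proposition}\label{prop:finite}
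Let $f$ have finite second moment, let $q\in\FKL$ satisfy $\beta=\KL(q\|f)<\infty$, and let $C$ be the constant of Theorem~\ref{thm:meta}. Suppose that $(P_n,m_n)$ is regular for $f$, that $N_n\to\infty$, and that $G_n\in\mathcal S_{m_n}(\alpha,N_n)$. Then, for every $T\ge1$,
\[
\limsup_{n\to\infty}\frac1T\sum_{t<T}\KL\bigl(q\,\|\,g_t^{P_n,G_n}\bigr)\le\KL(q\|f)+\varepsilon_T(q,C).
\]
\end{proposition}

\begin{proof}
Write $g_{n,t}=g_t^{P_n,G_n}$. We begin with a subsequence that attains the upper limit, and we extract further subsequences without changing notation. By \eqref{eq:weak} and Skorokhod's representation theorem, there are random elements $\theta_{n,0}$ and $\theta_0$ of $\Theta$, with laws $\Lambda_{N_n}$ and $\Lambda$, such that $\theta_{n,0}\to\theta_0$ almost surely. In this proof, $\E$ refers to their auxiliary probability space.

Follow the component of $G_n$ that starts at $\theta_{n,0}$. Let $\theta_{n,t}$ be its parameter after $t$ iterations, and let $M_{n,t}$ be the factor by which its weight has been multiplied. Since $G_n\ge\alpha\Lambda_{N_n}$,
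\begin{equation}\label{eq:dom}
\alpha\,\E\bigl[M_{n,t}\varphi_{\theta_{n,t}}(x)\bigr]\le g_{n,t}(x)\qquad\text{for all }x.
\end{equation}
We construct $r_0,r_1,\ldots$ inductively so that, almost surely,
\begin{equation}\label{eq:ind}
(M_{n,t},\theta_{n,t})\to(M_t,\theta_t)\in(0,\infty)\times\Theta,
\end{equation}
where the limit is the trajectory of $\theta_0$ driven by $r_0,\dots,r_{t-1}$. This holds for $t=0$. Assume that it holds for $t$.

\medskip\noindent\emph{The limiting function.}
For large $n$, the pair $(M_{n,t},\theta_{n,t})$ lies in a fixed compact subset of $(0,\infty)\times\Theta$ with probability at least $1/2$. By \eqref{eq:dom}, there is $c_t<\infty$ such that
\begin{equation}\label{eq:minorant}
1/g_{n,t}(x)\le e^{c_t(1+\norm x^2)}\qquad\text{for all }x\text{ and all large }n.
\end{equation}
Along a subsequence, $1/g_{n,t}$ therefore converges weak-$*$ in $\mathcal L^\infty(B_R)$, for every $R$, to a function $w_t\ge0$. By the reverse Fatou lemma, $w_t\le\limsup_n1/g_{n,t}$ almost everywhere. Put $r_t=fw_t$. Applying Fatou's lemma in \eqref{eq:dom}, we obtain
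\begin{equation}\label{eq:limdom}
\alpha\,\E\bigl[M_t\varphi_{\theta_t}(x)\bigr]\,r_t(x)\le f(x)\qquad\text{for almost every }x.
\end{equation}

\medskip\noindent\emph{The divergence.}
For $\delta>0$, concavity of the logarithm gives
\[
\log\frac1{g_{n,t}}\le\log(w_t+\delta)+\frac{1/g_{n,t}}{w_t+\delta}-1.
\]
We use this inequality on $B_R$ and \eqref{eq:minorant} on $B_R^c$, which gives
\[
\limsup_n\int q\log\frac1{g_{n,t}}\dd x\le\int_{B_R}q\log(w_t+\delta)\dd x+c_t\int_{B_R^c}(1+\norm x^2)\,q\dd x.
\]
Now let $\delta\to0$ and then $R\to\infty$, which is permissible because $\log w_t\le c_t(1+\norm x^2)$. Both $\log q$ and $\log f$ are integrable against $q$, since $q\in\FKL$ and $\beta<\infty$. Hence
\begin{equation}\label{eq:usc}
-\beta\le\limsup_n\KL(q\|g_{n,t})-\beta\le\int q\log r_t\dd x<\infty.
\end{equation}
In particular, $r_t$ satisfies hypothesis (b) of Theorem~\ref{thm:meta} and is not almost everywhere zero.

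\medskip\noindent\emph{The next iterate.}
Integrating \eqref{eq:limdom} against $1+\norm x^2$ shows that the trajectory is almost surely defined up to time $t+1$. Integrating it against $1$ gives $\alpha\E M_{t+1}\le1$.

Let $\xi(x)=(1,x,xx^\top)$, and let $\chi_R$ be a continuous compactly supported function with $\mathbf 1_{B_R}\le\chi_R\le1$. By \eqref{eq:minorant}, on any compact set we have $1/g_{n,t}=\min\{1/g_{n,t},J\}$ for some constant $J$ and all large $n$. Definition~\ref{def:regular}(i) thus shows that the measures $\mathrm dP_n/g_{n,t}$ converge vaguely to $r_t\dd x$. Since $\varphi_{\theta_{n,t}}\to\varphi_{\theta_t}$ locally uniformly, we have, almost surely,
\[
M_{n,t}\int\chi_R\,\xi\,\frac{\varphi_{\theta_{n,t}}}{g_{n,t}}\dd P_n\to M_t\int\chi_R\,\xi\,\varphi_{\theta_t}r_t\dd x.
\]
By \eqref{eq:dom} and \eqref{eq:limdom}, removing $\chi_R$ changes each coordinate of the two sides, in mean absolute value, by at most
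\[
\frac1\alpha\int_{B_R^c}(1+\norm x^2)\dd P_n
\qquad\text{and}\qquad
\frac1\alpha\int_{B_R^c}(1+\norm x^2)\dd F,
\]
respectively. By Definition~\ref{def:regular}(ii), the convergence therefore holds without $\chi_R$ in probability, and hence almost surely along a subsequence. The measure $\varphi_{\theta_t}r_t\dd x$ is nonzero and absolutely continuous, so its normalisation has a positive definite covariance matrix. This proves \eqref{eq:ind} for $t+1$.

After $T$ steps, the functions $r_0,\dots,r_{T-1}$ satisfy both hypotheses of Theorem~\ref{thm:meta}. Averaging \eqref{eq:usc} over $t<T$ completes the proof.
\end{proof}

\begin{remark}
The bound \eqref{eq:minorant} makes the positive parts of the log-ratios $\log(q/g_{n,t})$ uniformly integrable under $q$. This is the property isolated in \citet[Proposition~3.2]{Nguyen2026}. There it is arranged by the choice of approximants, and here it is maintained by the algorithm.
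\end{remark}

\subsection{Population EM and the equivalence theorem}

\begin{theorem}[Global convergence from seeded starts]\label{thm:population}
Let $\Lambda$ be a multiscale law, and let \eqref{eq:weak} hold. For every $f\in\FKL$ and $\alpha\in(0,1]$ there is $C<\infty$ such that, for all $T\ge1$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}\ \sup_{G\in\mathcal S(\alpha,N)}\ \sup_{t\ge T}\ \KL\bigl(f\,\|\,g_t^{F,G}\bigr)\le\varepsilon_T(f,C).
\end{equation}
In particular,
\[
\sup_{G\in\mathcal S(\alpha,N)}\KL\bigl(f\,\|\,g_T^{F,G}\bigr)\to0\qquad\text{as }\min\{N,T\}\to\infty.
\]
\end{theorem}

\begin{proof}
Choose any $G_N\in\mathcal S(\alpha,N)$, and let $m_N$ be its number of atoms. Apply Proposition~\ref{prop:finite} with $P_N=F$ and $q=f$. By the monotonicity of EM, the divergence at any time $t\ge T$ is at most the average of the divergences at times $0,\dots,T-1$. As the sequence $(G_N)$ is arbitrary, \eqref{eq:main} follows. The last assertion holds because $\varepsilon_T(f,C)\to0$.
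\end{proof}

\begin{corollary}[Rate in the number of iterations]\label{cor:rate}
Let $\Lambda$ be the law \eqref{eq:example}. If $f\in\FKL$ and $\omega_f(s)=O(\{\log(1/s)\}^{-1/2})$ as $s\to0$, then the right side of \eqref{eq:main} is $O(T^{-1}\log T)$. This applies to every $f\in\FKL$ with finite Fisher information, and in particular to every finite GMM.
\end{corollary}

\begin{proof}
The first term of \eqref{eq:eps} is $O(1/T)$, and $\psi(s)=2\log(s+2)$. If the Fisher information is finite, then $\omega_f(s)=O(s)$ by Lemma~\ref{lem:modulus}. A finite GMM has finite Fisher information because that functional is convex.
\end{proof}

\begin{corollary}[EM reaches every approximable density]\label{cor:iff}
Let $\Lambda$ be a multiscale law, and let \eqref{eq:weak} hold. For any density $f$ on $\R^d$, the following are equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\inf_{g\in\mathcal M}\KL(f\|g)=0$;
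\item $\int\norm x^2f\dd x<\infty$ and $\int f\log_+f\dd x<\infty$;
\item population EM is well defined, and $\KL(f\|g_T^{F,\Lambda_N})\to0$ as $\min\{N,T\}\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (i), and choose $g\in\mathcal M$ with $\KL(f\|g)<\infty$. The second moment is finite by Theorem~\ref{thm:necessity}. Moreover, $g$ is bounded, and
\[
\int f\log_+f\dd x\le\int f\log_+\frac fg\dd x+\log_+\sup_xg(x)\le\KL(f\|g)+1+\log_+\sup_xg(x).
\]
This proves (ii). Theorem~\ref{thm:population} with $\alpha=1$ shows that (ii) implies (iii). Finally, (iii) implies (i) because each iterate belongs to $\mathcal M$.
\end{proof}

\begin{remark}
The substance of the corollary is statement (iii), since the equivalence of (i) and (ii) can also be obtained by a direct approximation argument. The corollary covers the members with finite second moment of both classes studied by \citet{Nguyen2026}, as well as the fat Cantor example given there. No continuity, positivity or regularity of the support is required.
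\end{remark}

\subsection{Sample EM}

Let $X_1,X_2,\ldots$ be independent with density $f$, and let $\mathbb P_n$ be the empirical measure of the first $n$ observations. Almost surely, $\mathbb P_n$ is not carried by a hyperplane for any $n>d$. Every EM iterate is then defined, although the likelihood is unbounded.

\begin{lemma}\label{lem:regular}
If $f$ has finite second moment and $m_n\log n=o(n)$, then $(\mathbb P_n,m_n)$ is almost surely regular for $f$.
\end{lemma}

\begin{proof}
Condition (ii) of Definition~\ref{def:regular} follows from the strong law of large numbers. By uniform approximation, it suffices to verify (i) for countably many pairs $(\chi,\phi)$, so we fix one such pair.

Write $m=m_n$, fix an integer $J\ge1$, and put $[u]=\min\{J,\lfloor mJu\rfloor/(mJ)\}$ for $u\ge0$. After splitting components if necessary, each $g\in\mathcal M_m$ has the form $\sum_{j=1}^me^{Q_j}$ with quadratic polynomials $Q_j$. The function $g^\flat=\sum_j[e^{Q_j}]$ satisfies
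\[
\min\{g,J\}-1/J\le g^\flat\le g.
\]
Hence $|\phi(g)-\phi(g^\flat)|\to0$ as $J\to\infty$, uniformly in $m$, $g$ and $x$. It therefore suffices to treat the functions $\chi\phi(g^\flat)$ for fixed $J$.

Given points $x_1,\dots,x_n$, the vector $([e^{Q(x_i)}])_{i\le n}$ is determined by which of the inequalities
\[
Q(x_i)\ge\log\{l/(mJ)\},\qquad 1\le i\le n,\quad 1\le l\le mJ^2,
\]
hold. These are $nmJ^2$ affine inequalities in the $p=(d+1)(d+2)/2$ coefficients of $Q$, so there are at most $(nmJ^2+1)^p$ possibilities. The functions $\chi\phi(g^\flat)$ thus have at most $(nmJ^2+1)^{pm}=e^{o(n)}$ restrictions to any $n$ points. Lemma~\ref{lem:ULLN} and the Borel--Cantelli lemma complete the proof.
\end{proof}

\begin{theorem}[Sample EM]\label{thm:sample}
Let $\Lambda$ be a multiscale law, let \eqref{eq:weak} hold, and let $f\in\FKL$ and $\alpha\in(0,1]$. Suppose that $N_n\to\infty$, $N_n\le m_n$ and $m_n\log n=o(n)$. There is $C<\infty$ such that, almost surely, for every $T\ge1$,
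\begin{equation}\label{eq:sample1}
\limsup_{n\to\infty}\ \sup_{G\in\mathcal S_{m_n}(\alpha,N_n)}\ \frac1T\sum_{t<T}\KL\bigl(f\,\|\,g_t^{\mathbb P_n,G}\bigr)\le\varepsilon_T(f,C).
\end{equation}
For the start $\Lambda_{N_n}$ itself, almost surely, the following limit exists for every $T\ge1$ and satisfies
\begin{equation}\label{eq:sample2}
\lim_{n\to\infty}\KL\bigl(f\,\|\,g_T^{\mathbb P_n,\Lambda_{N_n}}\bigr)\le\varepsilon_T(f,C).
\end{equation}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:regular}. Proposition~\ref{prop:finite}, with $q=f$, applies to every sequence of starts $G_n\in\mathcal S_{m_n}(\alpha,N_n)$. This proves \eqref{eq:sample1}.

For \eqref{eq:sample2}, run the construction in the proof of Proposition~\ref{prop:finite} along an arbitrary subsequence, with $\alpha=1$, $q=f$ and $G_n=\Lambda_{N_n}$. Put $\bar g_t=\E[M_t\varphi_{\theta_t}]$. Suppose that $\E M_t=1$, as is the case for $t=0$. Then $\bar g_t$ is a probability density, and $\bar g_t\le\liminf_ng_{n,t}$ by \eqref{eq:dom}. Dominated convergence gives
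\[
\int|g_{n,t}-\bar g_t|\dd x=2\int(\bar g_t-g_{n,t})_+\dd x\to0.
\]
Together with \eqref{eq:minorant}, this identifies $w_t=1/\bar g_t$. Hence $r_t=f/\bar g_t$ and $\E M_{t+1}=\int\bar g_tr_t\dd x=1$.

By induction, the densities $\bar g_t$ depend only on $f$ and $\Lambda$. By \eqref{eq:usc} and lower semicontinuity of the divergence, $\KL(f\|g_{n,t})\to\KL(f\|\bar g_t)$. Since the initial subsequence was arbitrary, this holds along the whole sequence. The same argument gives the same limit with $F$ in place of $\mathbb P_n$. Theorem~\ref{thm:population} now yields \eqref{eq:sample2}.
\end{proof}

\begin{remark}
The supremum in \eqref{eq:sample1} allows the remaining weight $1-\alpha$ to depend on the data in any way. For example, it may come from a $k$-means partition. By convexity, \eqref{eq:sample1} also bounds the divergence of the average of the first $T$ iterates.
\end{remark}

When $\int f\log_+f\dd x=\infty$, every GMM has infinite divergence from $f$. The algorithm still recovers the target in $\mathcal L^1$, on average over the iterations.

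\begin{corollary}[Targets with only a second moment]
Let $f$ be any density with finite second moment. Let $P_n=F$, or let $P_n=\mathbb P_n$ with $m_n\log n=o(n)$. If $N_n\to\infty$ and $G_n\in\mathcal S_{m_n}(\alpha,N_n)$, then, almost surely,
\[
\lim_{T\to\infty}\limsup_{n\to\infty}\frac1T\sum_{t<T}\int\bigl|f-g_t^{P_n,G_n}\bigr|\dd x=0.
\]
\end{corollary}

\begin{proof}
For large $J$, let $q=f\mathbf 1_{\{f\le J\}}/F(f\le J)$. Then $q\in\FKL$, and $\beta=\KL(q\|f)=-\log F(f\le J)$. Proposition~\ref{prop:finite}, Pinsker's inequality and Jensen's inequality bound the inner upper limit by
\[
(2\beta)^{1/2}+\{2\beta+2\varepsilon_T(q,C)\}^{1/2}.
\]
Let $T\to\infty$ and then $J\to\infty$.
\end{proof}

\section{A counterexample}\label{sec:counter}

One might expect the random components to be unnecessary when the start already consists of small components in the right places. With unrestricted covariances, such starts do not satisfy any bound of the form \eqref{eq:main}.

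\begin{proposition}\label{prop:counter}
Let $f$ be the uniform density on $Q=[0,1]^2$. There are starts $G_n$ whose covariance matrices tend uniformly to zero, and whose densities $g_0^{F,G_n}$ converge weakly to $f$, such that
\[
\liminf_{n\to\infty}\KL\bigl(f\,\|\,g_t^{F,G_n}\bigr)\ge\frac1{288}\qquad\text{for every }t\ge0.
\]
\end{proposition}

\begin{proof}
Let $I=[0,3/4]+\mathbb Z$, and put
\[
z_1(x)=n^2x_1,\qquad z_2(x)=n^2x_2,\qquad z_3(x)=n^2(x_1-x_2)+\tfrac12.
\]
If $z_1,z_2\notin I$, then $z_3\in(1/4,3/4)+\mathbb Z$. The three sets $\{z_i\in I\}$ therefore cover the plane.

A \emph{cell of type $i$}, for $i=1,2,3$, is a closed rectangle of the grid $(4n^3)^{-1}\mathbb Z\times n^{-1}\mathbb Z$, in the respective coordinates $(x_1,x_2)$, $(x_2,x_1)$ and $(x_1-x_2,x_2)$, that is contained in $Q\cap\{z_i\in I\}$. These cells cover $Q$, except for points within distance $O(1/n)$ of its boundary. The \emph{cells of type $4$} are the squares of the grid $n^{-1}\mathbb Z^2$ in $Q$ that meet the uncovered set. The number $\mathsf n(x)$ of cells containing $x$ lies between $1$ and $4$ for almost every $x\in Q$.

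Let $G_n$ have one component for each cell $R$, with weight $\int_R\mathsf n(x)^{-1}\dd x$ and with the mean and covariance of the uniform law on $R$. The weights sum to one and the cells have diameter $O(1/n)$. This proves the assertions about $G_n$.

Write $g_t=g_t^{F,G_n}$, and let $c_{R,t}$ be the weighted density of the component indexed by $R$. Let $A_R$ be the affine map from the unit square onto $R$ that is determined by its grid coordinates. We claim that, for each $t$,
\[
c_{R,t}\circ A_R=w\,\varphi_\theta,
\]
with $(w,\theta)$ in a compact subset of $(0,\infty)\times\Theta$ that does not depend on $n$ or $R$. This is true for $t=0$.

Suppose that the claim holds for $t$. Then $g_t$ is bounded below on $Q$, because the cells cover $Q$. It is bounded above, because the cells of each type are distinct lattice translates of a single cell and Gaussian tails are summable over $\mathbb Z^2$. Both bounds are uniform in $n$. Thus $(f/g_t)\circ A_R$ is uniformly bounded above on $\R^2$ and uniformly bounded away from zero on the unit square. It follows that the mass, mean and covariance of $(c_{R,t}f/g_t)\circ A_R$ range over a relatively compact subset of $(0,\infty)\times\Theta$. This proves the claim for $t+1$.

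Choose a continuous $1$-periodic function $\zeta$ with mean zero, with $\zeta=1$ on $I$, and with $|\zeta|\le4$. Fix $t$ and $i\in\{1,2,3\}$. Under a component of type $i$, the claim shows that $z_i$ is normal with standard deviation $O(1/n)$ and with mean within $O(1/n)$ of $I$. Hence the expectation of $\zeta(z_i)$ tends to $1$. Under a component of any other type, $z_i$ is normal with standard deviation of order $n$, so this expectation tends to $0$. Both limits are uniform over the cells.

The components of type $4$ have total weight $O(1/n)$, and $\int\zeta(z_i)f\dd x=0$. Consequently
\[
\int\sum_{i=1}^3\zeta(z_i)\,(g_t-f)\dd x\to1,
\qquad\text{and so}\qquad
\liminf_n\int|f-g_t|\dd x\ge\frac1{12}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{remark}
For any fixed $\alpha\in(0,1]$, the modified starts $(1-\alpha)G_n+\alpha\Lambda_n$ satisfy \eqref{eq:main}. From them, and for all large $n$, EM attains any prescribed accuracy in a number of iterations that does not depend on $n$.
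\end{remark}

\section{Conclusion}\label{sec:conclusion}

Every density that finite GMMs approximate in KL divergence is also approximated by the iterates of ordinary population EM, started from sufficiently many components drawn from one fixed multiscale law. The iteration needs no covariance constraint, penalty or splitting step, and the target needs no separation or smoothness. The proof uses only the moment-matching form of the update, the conservation of total weight and, for the last iterate, monotonicity of the likelihood.

Three questions are left open. First, we do not know whether the heavy tail in Definition~\ref{def:law} is necessary. Our argument looks for a quiet scale at an index of order at least $T^2$, and it does not cover laws, such as the Wishart, for which the logarithmic scale has exponential tails. Second, the compactness argument gives no estimate of the number of components needed for a given accuracy. Third, Theorem~\ref{thm:sample} fixes the number of iterations before letting the sample size grow. It would be useful to know how quickly the two may grow together, given that the likelihood is unbounded.

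\appendix

\section{Auxiliary results}\label{app:aux}

\begin{theorem}[Necessity of the second moment]\label{thm:necessity}
If $f$ is a density and $\KL(f\|g)<\infty$ for some $g\in\mathcal M$, then $\int\norm x^2f\dd x<\infty$.
\end{theorem}

\begin{lemma}[Properties of the KL divergence]\label{lem:KLfacts}
Let $p$ and $p'$ be probability densities on a Euclidean space.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\left(\int|p-p'|\dd x\right)^2\le2\KL(p\|p')$.
\item $\int\phi\,p\dd x\le\KL(p\|p')+\log\int e^\phi p'\dd x$ for every measurable $\phi\ge0$.
\item On a product space, $\KL(p\|p')$ is the divergence between the first marginals plus the $p$-expectation of the divergence between the conditional densities.
\item The divergence is jointly lower semicontinuous under weak convergence.
\end{enumerate}
\end{lemma}

\begin{lemma}[Entropy modulus]\label{lem:modulus}
If $q\in\FKL$, then $q\log q$ is integrable, $\omega_q$ is finite, nonnegative and nondecreasing, and $\omega_q(s)\to0$ as $s\to0$. If the Fisher information $\mathcal I(q)=4\int\norm{\nabla\sqrt q}^2\dd x$ is finite, then $\omega_q(s)\le s\,\mathcal I(q)/2$.
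\end{lemma}

\begin{proof}
For any density $p$ with finite second moment,
\[
h(p)=\frac d2\log(2\pi)+\frac12\int\norm x^2p\dd x-\KL\bigl(p\,\|\,\varphi(\cdot;0,I_d)\bigr)<\infty.
\]
Also $h(q)>-\infty$ by assumption, and convolution does not decrease entropy. This gives the integrability, finiteness, nonnegativity and monotonicity. The displayed identity and Lemma~\ref{lem:KLfacts}(d) give $\limsup_{s\to0}\omega_q(s)\le0$. The last assertion follows from de Bruijn's identity $\omega_q'(s)=\frac12\mathcal I(q*\varphi(\cdot;0,sI_d))$, because convolution does not increase Fisher information.
\end{proof}

\begin{lemma}[Uniform deviations]\label{lem:ULLN}
Let $\mathcal H$ be a Borel-parametrised class of functions with values in an interval of length $b$. Suppose that $\mathcal H$ has at most $H_n$ distinct restrictions to any $n$ points. Then, for every $\delta>0$,
\[
\mathbb P\left(\sup_{u\in\mathcal H}\left|\int u\dd(\mathbb P_n-F)\right|>\delta\right)\le8H_n\exp\left(-\frac{n\delta^2}{128b^2}\right).
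\]
\end{lemma}

\begin{remark}
Theorem~\ref{thm:necessity} is Theorem~3.4 of \citet{Nguyen2026}. For Lemma~\ref{lem:KLfacts} and de Bruijn's identity, see \citet{DupuisEllis1997} and \citet{CoverThomas2006}. Lemma~\ref{lem:ULLN} follows from Theorem~9.1 of \citet{Gyorfi2002}.
\end{remark}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.34252(2026)]{Univariate2026}
arXiv:2612.34252 (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. Preprint.

\bibitem[Aubin-Frankowski et~al.(2022)]{AKL2022}
Aubin-Frankowski, P.-C., Korba, A. and L\'eger, F. (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. \emph{Advances in Neural Information Processing Systems} 35.

\bibitem[Balakrishnan et~al.(2017)]{BWY2017}
Balakrishnan, S., Wainwright, M.~J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Annals of Statistics} 45, 77--120.

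\bibitem[Caprio and Johansen(2024)]{CaprioJohansen2024}
Caprio, R. and Johansen, A.~M. (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.

\bibitem[Chen et~al.(2024)]{Chen2024}
Chen, Y., Song, D., Xi, X. and Zhang, Y. (2024). Local minima structures in Gaussian mixture models. \emph{IEEE Transactions on Information Theory} 70.

\bibitem[Chizat(2022)]{Chizat2022}
Chizat, L. (2022). Sparse optimization on measures with over-parameterized gradient descent. \emph{Mathematical Programming} 194, 487--532.

\bibitem[Chizat and Bach(2018)]{ChizatBach2018}
Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Cover and Thomas(2006)]{CoverThomas2006}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.

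\bibitem[Csisz\'ar and Tusn\'ady(1984)]{CsiszarTusnady1984}
Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Supplement 1, 205--237.

\bibitem[Daskalakis et~al.(2017)]{DTZ2017}
Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. \emph{Conference on Learning Theory}.

\bibitem[Dempster et~al.(1977)]{DLR1977}
Dempster, A.~P., Laird, N.~M. and Rubin, D.~B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society B} 39, 1--38.

\bibitem[Dupuis and Ellis(1997)]{DupuisEllis1997}
Dupuis, P. and Ellis, R.~S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

\bibitem[El~Alaoui and Montanari(2022)]{ElAlaouiMontanari2022}
El~Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory} 68.

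\bibitem[Eldan(2013)]{Eldan2013}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23, 532--569.

\bibitem[Gy\"orfi et~al.(2002)]{Gyorfi2002}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hochman(2014)]{Hochman2014}
Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. \emph{Annals of Mathematics} 180, 773--822.

\bibitem[Jin et~al.(2016)]{Jin2016}
Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.~J. and Jordan, M.~I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{Advances in Neural Information Processing Systems} 29.

\bibitem[Kunstner et~al.(2021)]{Kunstner2021}
Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. \emph{International Conference on Artificial Intelligence and Statistics}.

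\bibitem[Li and Barron(2000)]{LiBarron2000}
Li, J.~Q. and Barron, A.~R. (2000). Mixture density estimation. \emph{Advances in Neural Information Processing Systems} 12.

\bibitem[McLachlan and Peel(2000)]{McLachlanPeel2000}
McLachlan, G.~J. and Peel, D. (2000). \emph{Finite Mixture Models}. Wiley.

\bibitem[Nguyen(2026)]{Nguyen2026}
Nguyen, H.~D. (2026). Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

\bibitem[Nguyen and McLachlan(2019)]{NguyenMcLachlan2019}
Nguyen, H.~D. and McLachlan, G.~J. (2019). On approximations via convolution-defined mixture models. \emph{Communications in Statistics -- Theory and Methods} 48, 3945--3955.

\bibitem[Norets and Pelenis(2012)]{NoretsPelenis2012}
Norets, A. and Pelenis, J. (2012). Bayesian modeling of joint and conditional distributions. \emph{Journal of Econometrics} 168, 332--346.

\bibitem[Wu(1983)]{Wu1983}
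Wu, C.~F.~J. (1983). On the convergence properties of the EM algorithm. \emph{Annals of Statistics} 11, 95--103.

\bibitem[Xu et~al.(2016)]{XuHsuMaleki2016}
Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. \emph{Advances in Neural Information Processing Systems} 29.

\bibitem[Yan et~al.(2024)]{YanWangRigollet2024}
Yan, Y., Wang, K. and Rigollet, P. (2024). Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow. \emph{Annals of Statistics} 52.

\bibitem[Zhou et~al.(2025)]{Zhou2025}
Zhou, M., Xu, W., Fazel, M. and Du, S.~S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

\end{thebibliography}

\end{document}
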